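# A Scaling Algorithm for the Exact Rank of Exponentially Large Symbolic Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider block matrices $\sum_e (A_e\otimes Z_e+B_e\otimes Z_e^{T})$. The $A_e$ and $B_e$ are given maps between spaces of total dimension $n$. The $Z_e$ are $m$ matrices of independent indeterminates, whose sizes are at most $U$ and are written in binary. Finding the rank of such a matrix generalizes the maximum flow value, the maximum size of a $b$-matching, and Edmonds' problem. Over any field, we reduce it deterministically, in $m\,n^{O(1)}\log U$ field operations, to the rank of one symbolic matrix of order $n^{O(1)}$. Over finite fields and the rationals, the exact rank can therefore be found in randomized polynomial time. As an application, we decide in randomized polynomial time whether $V_\nu$ occurs in $V_\lambda\otimes V_\mu$, for every complex semisimple Lie algebra and for weights given in binary.

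---

The value of a maximum flow is the rank of a matrix. Put the problem in bipartite form, with capacity $a_i$ at node $i$ and no capacities on the arcs, and give each arc $(i,j)$ an $a_j\times a_i$ block of indeterminates. The rank of the resulting matrix is the maximum flow value. The order of this matrix can be exponential in the length of the input. The scaling methods of Edmonds and Karp [1972], Gabow [1985], and Ahuja and Orlin [1989] in effect find its rank without writing it down, at a cost proportional to the number of digits in the capacities.

We show that this remains possible when every node carries a vector space and every arc carries linear maps. We call such an object a *linear network*. Its matrix is the one in the abstract. With one-dimensional spaces, the transposed blocks allow us to express $b$-matching in general graphs. With unit capacities, we obtain the problem of Edmonds [1967] of finding the rank of a matrix of linear forms. Table 1 lists earlier results, where $U$ bounds the capacities.

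| # | Problem | Due to | Dependence on $U$ |
|---|---|---|---|
| 1 | Maximum flow, by scaling | Gabow [1985]; Ahuja and Orlin [1989] | $\log U$ |
| 2 | $b$-matching | Anstee [1987] | none |
| 3 | Fractional relaxation, without transposes | Garg et al. [2016]; Ivanyos, Qiao and Subrahmanyam [2018]; Iwamasa, Oki and Soma [2024] | $U^{O(1)}$ |
| 4 | Nonsingularity, when that relaxation is exact | Chindris and Kline [2020] | $U^{O(1)}$ |
| 5 | Exact rank, randomized | Lovász [1979] | $U^{O(1)}$ |
| 6 | Exact rank, randomized | This paper | $(\log U)^{O(1)}$ |

Table 1. Algorithms for linear networks and their special cases.

The fractional relaxation in row 3 is known as noncommutative rank or quiver semistability. It describes the limit as all capacities are multiplied by a large integer, and it obeys a max-flow min-cut theorem. The exact rank does not, as a triangle with unit capacities already shows. It stands to the relaxation as matching stands to fractional matching.

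This difference matters in representation theory. For $\mathfrak{sl}_n$, the saturation theorem of Knutson and Tao [1999] makes the positivity of a Littlewood–Richardson coefficient a fractional question. It can be decided by linear programming, or by the capacity scaling algorithm of Bürgisser and Ikenmeyer [2013]. Saturation fails in types $B$ and $C$ (see Kapovich and Millson [2006]). For general types, De Loera and McAllister [2006] treat Lie algebras of fixed rank, and Mulmuley, Narayanan and Sohoni [2012] either double the weights or assume an analogue of saturation. We know of no earlier polynomial time algorithm, randomized or not, for arbitrary binary weights in types $B$ and $C$. Theorem 3 gives a randomized one for all types.

Our algorithm rests on three facts.

1. If every cut has large residual capacity, then a few elementary pushes increase the rank.
2. The small residual capacities of all cuts can be recorded in a matrix whose size does not depend on $U$.
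3. A matrix that records these capacities also determines the exact rank, although the exact rank is not a minimum cut.

Several of the ideas have predecessors. The pushes are a variant of the Wong sequences of Ivanyos, Karpinski, Qiao and Santha [2015], which Bläser, Jindal and Pandey [2018] used to analyze greedy rank augmentation. The second fact is proved by peeling off layers, as in the sparse certificates of Nagamochi and Ibaraki [1992]. The third uses dimension counts of the kind found in Schofield [1992] and Crawley-Boevey [1996]. The plan of solving a doubled bipartite problem and then rounding is that of Anstee [1987].

The algorithm returns the optimal value only, since an optimal substitution has exponentially many entries. Its dependence on $n$ is a polynomial of high degree, and it is not meant to compete on ordinary networks.

## 1. Notation

Let $K$ be a field with algebraic closure $\bar K$. A *linear network* is a directed graph with $m\ge 1$ arcs, possibly with loops and parallel arcs, together with the following data. Node $i$ has coordinate spaces $V_i$ and $W_i$ over $K$, not both zero, and an integer capacity $0\le a_i\le U$, where $U\ge2$. Arc $e=(i,j)$ has matrices $A_e:V_i\to W_j$ and $B_e:V_j\to W_i$. Let $n=\sum_i(\dim V_i+\dim W_i)$.

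A *flow* $Z$ assigns an $a_j\times a_i$ matrix $Z_e$ to each arc $e=(i,j)$. Its *value* is the rank of

$$M(Z)=\sum_e\left(A_e\otimes Z_e+B_e\otimes Z_e^T\right):\ \bigoplus_i V_i\otimes K^{a_i}\longrightarrow\bigoplus_i W_i\otimes K^{a_i}.$$

We seek the maximum value $r(a)$ of a flow with entries in $\bar K$. Equivalently, $r(a)$ is the rank of $M(Z)$ when the entries of $Z$ are indeterminates.

The matrix $\begin{pmatrix}0&-M^T\\ M&0\end{pmatrix}$ has twice the rank of $M$. It belongs to a network whose arc matrices are $A'_e=\begin{pmatrix}0&-B_e^T\\ A_e&0\end{pmatrix}$ and $B'_e=-(A'_e)^T$. We therefore assume in Sections 1 to 4 that the network is *skew*:

$$V_i=W_i=K^{d_i},\qquad n=\sum_i d_i,\qquad M(Z)=\sum_e\left(A_e\otimes Z_e-A_e^T\otimes Z_e^T\right).$$

Each arc $e=(i,j)$ gives two *links*: a link $e$ from $i$ to $j$ with matrix $A_e$, and a link $\bar e$ from $j$ to $i$ with matrix $A_{\bar e}=-A_e^T$. A *split flow* $X$ assigns an $a_j\times a_i$ matrix $X_\ell$ to each link $\ell=(i,j)$. Its matrix is $M'(X)=\sum_\ell A_\ell\otimes X_\ell$. Flows are the split flows with $X_{\bar e}=X_e^T$.

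A *cut* is a pair $(S,T)$ of families of subspaces $S_i,T_i\subseteq\bar K^{d_i}$ with $A_\ell S_i\subseteq T_j$ for every link $\ell=(i,j)$. Whenever cuts appear, scalars are extended to $\bar K$. The *capacity* of the cut is

$$c_a(S,T)=\sum_i a_i\,(d_i-\dim S_i+\dim T_i).$$

Since $M'(X)$ maps $\bigoplus S_i\otimes K^{a_i}$ into $\bigoplus T_i\otimes K^{a_i}$, its rank is at most $c_a(S,T)$. The pair of annihilators $(T^\perp,S^\perp)$ is also a cut, and has the same capacity.

The columns of $M'(X)$ at node $i$ come in $a_i$ groups of $d_i$. We call these groups *ports*, and do the same for rows. The *entry* of a vector $z$ at a port $x$ of node $i$ is written $z_x\in V_i$.

A *window* is any matrix $C$ over $K$ in which, for each node $i$, we have designated $p_i$ groups of $d_i$ columns and $q_i$ groups of $d_i$ rows, all disjoint. These groups are the *open* ports. All other rows and columns are *sealed*. A *change of port basis* transforms the open rows, or the open columns, at a node by $I\otimes g$ with $g$ invertible. We write $O_b$ for the zero window that consists of $b_i$ open row ports and $b_i$ open column ports at each node $i$.

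Let $S$ and $T$ be any families of subspaces. Let $\pi_S$ send a vector to its entries at the open column ports, taken modulo the $S_i$. Let $\iota_T$ be the inclusion of $\bigoplus T_i\otimes K^{q_i}$ into the vectors supported on the open rows. Define

$$\kappa_C(S,T)=\operatorname{rank}\begin{pmatrix}C&\iota_T\\ \pi_S&0\end{pmatrix},\qquad \rho_C(S,T)=\kappa_C(S,T)-\operatorname{rank}C .$$

We call $\rho_C$ the *residual capacity*. The kernel of the bordered matrix is isomorphic to

$$\Gamma_C(S,T)=\{z:\ \pi_Sz=0,\ Cz\in\operatorname{im}\iota_T\},$$

and so

$$\kappa_C(S,T)=(\text{number of columns of }C)+\sum_i q_i\dim T_i-\dim\Gamma_C(S,T).\tag{1}$$

We need one more formula. Choose $C^-$ with $CC^-C=C$. Let the columns of $R$ be a basis of $\ker C$, and let the rows of $L$ be a basis of the left kernel. The solutions of $Cz=u$ exist exactly when $Lu=0$, and are then the vectors $C^-u+Rx$. Substituting this into (1) gives

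$$\rho_C(S,T)=\operatorname{rank}\begin{pmatrix}\pi_SC^-\iota_T&\pi_SR\\ L\iota_T&0\end{pmatrix}.\tag{2}$$

Logarithms have base 2.

## 2. Pushing Flow and Sealing Ports

This section describes the three subroutines AUGMENT, SEAL and REDUCE. We first record the basic properties of $\kappa$.

**Lemma 1.** Let $(S,T)$ be a cut.

(a) Adding to $C$ the matrix of a split flow between open ports does not change $\kappa_C(S,T)$.

(b) The function $\kappa$ is additive over direct sums of windows. It is unchanged by changes of port basis and by negating $C$. Moreover, $\kappa_{C^T}(S,T)=\kappa_C(T^\perp,S^\perp)$.

(c) If $C=M'(X)$ for capacities $a$, then $\kappa_C(S,T)\le c_a(S,T)$, with equality when all ports are open.

**Proof.** The matrix added in (a) maps $\ker\pi_S$ into $\operatorname{im}\iota_T$, so it leaves $\Gamma_C$ unchanged. Part (b) follows by applying each operation to the bordered matrix. In (c), if all ports are open, then $\Gamma_C=\bigoplus S_i\otimes K^{a_i}$ and (1) gives $c_a$. Sealing a port deletes part of the border, which cannot increase the rank. ■

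The vectors in $\ker C$ play the role of excess. AUGMENT spreads this excess over larger and larger subspaces, until either some of it is absorbed or a small cut appears.

The procedure marks certain open column ports. We call $y\in K^{q_j}$ *quiet* if, for every $w\in V_j$, the vector $C^-(w\otimes y)$ is zero at all marked ports. Consider a link $\ell=(i,j)$, a marked port $x$ at $i$, a quiet $y\in K^{q_j}$, and $z\in\ker C$. The quadruple $(\ell,x,y,z)$ is *admissible* if $u=(A_\ell z_x)\otimes y$ satisfies $Lu\ne0$ or $\pi_SC^-u\neq0$. To search for one, it suffices to let $y$ and $z$ range over bases. Below, $\mathbf 1_x$ is the unit vector of port $x$.

```
procedure AUGMENT(C);
begin
    unmark all ports;
    loop
        for each node i do begin
            S_i := span of the entries of ker C at the open column ports of i;
            while the entries of ker C at the marked ports of i do not span S_i do
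                mark a port of i that enlarges their span;
        end;
        for each node j do T_j := sum of A_ℓ S_i over the links ℓ = (i, j);
        if there is no admissible quadruple then return the cut (S, T);
        select an admissible (ℓ, x, y, z);
        C := C + A_ℓ ⊗ (y 1_x^T);        {a push}
        if the rank of C has increased then return success;
    end;
end;
```

**Lemma 2.** AUGMENT makes at most $n+1$ pushes and never decreases the rank of $C$. It either increases the rank or returns a cut with $\rho_C(S,T)\le n^4$.

**Proof.** Let $D=A_\ell\otimes(y\mathbf 1_x^T)$ be the matrix added by a push. Since $y$ is quiet and $x$ is marked, $DC^-D=0$. In particular, $I-C^-D$ is invertible. We claim that

$$\ker(C+D)=\{z-C^-Dz:\ z\in\ker C,\ LDz=0\}.$$

If $Cz=0$ and $LDz=0$, then $CC^-Dz=Dz$, and hence $(C+D)(z-C^-Dz)=0$. Conversely, suppose that $(C+D)z'=0$. Then $Dz'\in\operatorname{im}C$, and $z=z'+C^-Dz'$ satisfies $Cz=0$ and $Dz=Dz'$. This proves the claim.

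Thus the rank increases unless $LD$ vanishes on $\ker C$. If it does vanish, then $I-C^-D$ maps the old kernel onto the new one and changes no entry at a marked port. The selected $z$ has $Dz=u$ and $Lu=0$, so admissibility gives $\pi_SC^-u\ne0$. The new kernel vector $z-C^-u$ therefore has an open entry outside $S$. Hence every $S_i$ is retained and one of them grows, which can happen at most $n$ times. This argument also shows that at most $d_i$ ports are ever marked at node $i$.

Now suppose that a cut is returned. Quietness at node $j$ consists of at most $d_j\sum_i d_i^2\le d_jn^2$ linear conditions. The vectors $w\otimes y$ with $w\in T_j$ and $y$ quiet therefore span a subspace of codimension at most $\sum_j d_j^2n^2\le n^4$ in $\bigoplus T_j\otimes K^{q_j}$. Each $T_j$ is spanned by vectors $A_\ell z_x$ with $x$ marked. Since no quadruple is admissible, the left block column of (2) vanishes on that subspace. The right block column is zero by the definition of $S$. Hence $\rho_C(S,T)\le n^4$. ■

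The subroutine **SEAL** has an integer parameter $\Delta\ge1$. It reduces the number of open ports while preserving all residual capacities below $\Delta$. We first describe it for row ports.

An *outlet* is an open column port or a row of $L$. We regard the rows of $L$ as ports at an extra node $t$, with $V_t=K$ and $S_t=0$. For an outlet $x$ at node $i$ and for $y\in K^{q_j}$, define $G(x,y):V_j\to V_i$ as follows. It sends $w$ to the entry at $x$ of $C^-(w\otimes y)$, or of $L(w\otimes y)$ if $i=t$. The map $G(x,y)$ is linear in $y$. The left block column of (2) consists of the induced maps $T_j\to V_i/S_i$.

Start with $Y_j^0=K^{q_j}$, and perform the following steps for $h=0,\dots,\Delta-1$.

1. For every pair $i,j$, consider the span of the maps $G(x,y)$ with $x$ an outlet at $i$ and $y\in Y_j^h$. Choose at most $d_id_j$ outlets that suffice to generate this span. Let $J^h$ be the set of all chosen outlets.
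2. Let $Y_j^{h+1}=\{y\in Y_j^h: G(x,y)=0\text{ for all }x\in J^h\}$. Choose $Q_j^h$ with $Y_j^h=Q_j^h\oplus Y_j^{h+1}$.

Change the port bases so that $Q_j=\bigoplus_h Q_j^h$ is a coordinate subspace. Keep these row ports open and seal the others. SEAL then applies the same steps to the transpose, in order to treat the column ports.

**Lemma 3.** SEAL leaves at most $2\Delta n^4$ open row ports and at most $2\Delta n^4$ open column ports. The new residual capacity of every cut is at least the minimum of $\Delta$ and its old residual capacity.

**Proof.** By Lemma 1(b), it suffices to consider the row ports. The set $J^h$ contains at most $d_in$ outlets at node $i$. Step 2 thus imposes at most $d_j\,n(n^2+1)$ conditions on $Y_j^h$, and $\sum_j\dim Q_j^h\le2n^4$.

The new residual capacity is given by (2) with $\iota_T$ restricted to $\bigoplus T_j\otimes Q_j$. There are two cases.

*Case 1.* For every $h$ there are nodes $i,j$, an outlet $x_h\in J^h$ at $i$, and vectors $y_h\in Q_j^h$ and $w_h\in T_j$ with $G(x_h,y_h)w_h\notin S_i$. For $h'>h$ we have $G(x_h,y_{h'})=0$. The images under (2) of the $\Delta$ vectors $w_h\otimes y_h$ therefore form a triangular system and are linearly independent. The new residual capacity is at least $\Delta$.

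*Case 2.* For some $h$, every $G(x,y)$ with $x\in J^h$ and $y\in Q^h_j$ maps $T_j$ into $S_i$. The same then holds for all $y\in Y_j^h$, since these maps vanish for $y\in Y_j^{h+1}$. By Step 1, it holds for all outlets $x$. So the left block column of (2) vanishes on every $T_j\otimes Y_j^\Delta$. Since $K^{q_j}=Q_j\oplus Y_j^\Delta$, the residual capacity is unchanged. ■

It remains to shrink the sealed part. Let $C$ and $\hat C$ be windows with the same open ports. We say that $(C,f)$ *represents* $\hat C$ if

$$P\hat CP'=C\oplus I_f\oplus0 ,$$

where the last two blocks are sealed and $P,P'$ are invertible. We require that $P$ fix every vector supported on the open rows, and that $(P')^T$ fix every vector supported on the open columns.

**Lemma 4.** If $(C,f)$ represents $\hat C$, then $\rho_C=\rho_{\hat C}$, and $\operatorname{rank}(\hat C+D)=f+\operatorname{rank}(C+D)$ for every $D$ supported on the open rows and columns. Representation is transitive, with the offsets $f$ adding. It is preserved by adding such a $D$, by changes of port basis, by sealing, and by direct sums, negation and transposition. A window with $k$ open rows and columns in total can be represented by one with at most $k$ rows and $k$ columns.

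**Proof.** We have $P\iota_T=\iota_T$, $\pi_SP'=\pi_S$ and $PDP'=D$. This gives the first statement, and shows that $D$ may be added. A change of port basis conjugates $P$ or $P'$, and sealing only weakens the conditions on them. The remaining closure properties are immediate.

For the last statement, pivot on nonzero entries that lie in both a sealed row and a sealed column, for as long as there are any. Each pivot splits off a block $I_1$. The remaining sealed rows are then supported on open columns. Elimination among them leaves no more nonzero sealed rows than there are open columns. Treat the sealed columns likewise, and discard the sealed rows and columns that are zero. ■

We write **REDUCE**$(C,f)$ for this elimination. It adds the number of split-off pivots to $f$.

## 3. The Scaling Algorithm

The algorithm reads the capacities from the most significant digit down. For every digit but the last, it works with split flows. It doubles the current split flow, opens new ports for the new digits, and augments until some cut has residual capacity at most $n^4$.

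Fewer than $\Delta=4n^4$ units of rank, or exactly that many, can be gained in one iteration. It is therefore enough to know the residual capacities below $\Delta$. Doubling extends this knowledge to $2\Delta$, and the augmentations use up at most half of it.

For the last digit, the algorithm combines the split flow with its own transpose, which gives a true flow. It then places indeterminates between the open ports.

```
algorithm SYMBOLIC-RANK;
begin
    Δ := 4n^4;  C := the empty window;  f := 0;
    for k := ⌊log U⌋ downto 1 do begin
        for each node i do δ_i := ⌊a_i / 2^k⌋ mod 2;
        C := C ⊕ C ⊕ O_δ;  f := 2f;
        repeat AUGMENT(C) until it returns a cut;
        SEAL(C);
        REDUCE(C, f);
    end;
    for each node i do δ_i := a_i mod 2;
    return f and the symbolic matrix H(Y) of (3);
end;
```

The matrix returned is

$$H(Y)=\left[\begin{pmatrix}0&C\\-C^T&0\end{pmatrix}\oplus O_\delta\right]+M(Y).\tag{3}$$

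The window in brackets has the same open ports for its rows as for its columns. The symbol $Y$ denotes a flow between these ports whose entries are independent indeterminates.

## 4. Correctness and Complexity of the Algorithm

For the analysis, let $\hat C$ be the window obtained by making the same doublings, pushes, basis changes and sealings, but omitting REDUCE. By Lemma 4, $(C,f)$ always represents $\hat C$. Each of these operations takes matrices of split flows to matrices of split flows. After iteration $k$, therefore, $\hat C=M'(X)$ for a split flow $X$ with capacities $b=\lfloor a/2^k\rfloor$. Let $v=\operatorname{rank}\hat C$.

**Lemma 5.** Each iteration calls AUGMENT at most $\Delta+1$ times. The following conditions hold initially and after each iteration.

**C1.** Every cut satisfies $\kappa_{\hat C}\ge\min\{c_b,\ v+\Delta\}$.

**C2.** Some cut satisfies $c_b\le v+n^4$.

**Proof.** Initially $b=0$ and $v=0$, and both conditions are clear. Assume that they hold for $b$ and $v$, and let $b'=2b+\delta$. By Lemma 1, after the doubling every cut satisfies

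$$\kappa\ \ge\ 2\min\{c_b,\ v+\Delta\}+c_\delta\ \ge\ \min\{c_{b'},\ 2v+2\Delta\},$$

and pushes preserve this inequality. Since $c_\delta\le2n$, the cut in C2 has $c_{b'}\le2v+2n^4+2n\le2v+\Delta$. So the rank starts at $2v$ and ends at some $v'\le 2v+\Delta$, which bounds the number of calls.

It follows that $2v+2\Delta\ge v'+\Delta$, so C1 holds when the augmentations end. By Lemma 2, the cut then returned has $\kappa\le v'+n^4<v'+\Delta$. By C1, its capacity is at most $v'+n^4$, which is C2. Finally, SEAL preserves C1 by Lemma 3. ■

The next two lemmas show that a window that records the small cuts correctly loses nothing, even for the exact problem. We work over $\bar K$.

For $z\in\bigoplus V_i\otimes K^{b_i}$, let $\operatorname{span}z$ be the family $S$ in which $S_i$ is spanned by the entries of $z$ at node $i$. Let $T(S)$ be the smallest family $T$ such that $(S,T)$ is a cut. We write $s_i=\dim S_i$ and $t_i=\dim T(S)_i$, and we use $b\cdot t$ for $\sum_i b_it_i$.

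**Lemma 6.** There is a constructible function $\gamma(S)$, with $0\le\gamma(S)\le s\cdot t$, such that the following holds. For all capacities $b$ and all $z$ with $\operatorname{span}z=S$, the linear map $Z\mapsto M(Z)z$ on flows has rank $b\cdot t-\gamma(S)$.

**Proof.** For invertible $g_i$, put $\hat g=\bigoplus I\otimes g_i$. Then $\hat g^TM(Z)\hat g=M(Z')$, where $Z'_e=g_j^TZ_eg_i$ for $e=(i,j)$. So the rank in question is the same for $z$ and $\hat gz$. We may thus assume that the first $s_i$ entries of $z$ at node $i$ form any prescribed basis of $S_i$, and that the other entries are zero. Call these first ports *occupied*.

Let $e=(i,j)$, and let $x$ and $y$ be ports at $i$ and $j$. The variable $Z_e(y,x)$ contributes to $M(Z)z$ with coefficient $A_ez_x$ at port $y$ and with coefficient $-A_e^Tz_y$ at port $x$.

A variable joining two unoccupied ports has no effect. A variable joining an occupied port to an unoccupied port affects only the latter. Through these variables, the entries at the $b_j-s_j$ unoccupied ports of node $j$ range independently over $T(S)_j$.

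The variables joining two occupied ports affect only occupied ports. They define a map into $\bigoplus T(S)_j\otimes K^{s_j}$ that does not depend on $b$. Let $\gamma(S)$ be the codimension of its image. The matrix of this map is linear in the chosen bases, so $\gamma$ is constructible. ■

**Lemma 7.** Let $Z^0$ be a flow for the capacities $a$. Make $C=M(Z^0)$ a window by opening the same $p_i$ ports at node $i$ for rows and for columns. Suppose that every cut with $\kappa_C\le r(a)+n^2$ satisfies $\kappa_C=c_a$. Then some flow $Y$ between the open ports has $\operatorname{rank}M(Z^0+Y)=r(a)$.

**Proof.** Let $\mathcal Z$ be the space of all flows, and let $\mathcal Y$ be the subspace of flows between open ports. Let $r'\le r(a)$ be the maximum rank of $M(Z^0+Y)$. It is attained on a dense open set $\mathcal Y^\circ\subseteq\mathcal Y$. Put $k=a\cdot d-r'$. We shall show that $M(Z)$ has nullity at least $k$ for a dense set of flows $Z$.

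Partition the set of families $S$, which is a finite union of products of Grassmannians, into finitely many irreducible locally closed sets. Choose them so that $s$, $t$, $\gamma(S)$ and $\kappa=\kappa_C(S,T(S))$ are constant on each. Write $z^\circ$ for the part of $z$ at the open ports.

The pairs $(z,Y)$ with $Y\in\mathcal Y^\circ$ and $M(Z^0+Y)z=0$ form a variety of dimension $\dim\mathcal Y+k$. Hence, for some set $\Sigma$ of the partition,

$$\mathcal I'=\{(z,Y):\ Y\in\mathcal Y^\circ,\ M(Z^0+Y)z=0,\ \operatorname{span}z^\circ\in\Sigma\}$$

has dimension $\dim\mathcal Y+k$.

*Step 1: the cuts arising from $\Sigma$ are small.* Let $(z,Y)\in\mathcal I'$, and put $S=\operatorname{span}z^\circ$ and $T=T(S)$. Then $Cz=-M(Y)z^\circ\in\operatorname{im}\iota_T$. So $z$ lies in $\Gamma_C(S,T)$, which by (1) has dimension $a\cdot d+p\cdot t-\kappa$. Given $z$, Lemma 6 confines $Y$ to an affine space of dimension $\dim\mathcal Y-p\cdot t+\gamma$. Adding the dimensions for $S$, $z$ and $Y$, we obtain

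$$k\ \le\ \dim\Sigma+\gamma+a\cdot d-\kappa.\tag{4}$$

Also

$$\dim\Sigma+\gamma\le\sum_i\big(s_i(d_i-s_i)+s_id_i\big)\le\sum_i d_i^2\le n^2.$$

Thus $\kappa\le r'+n^2$. By hypothesis, $\kappa=c_a(S,T)=a\cdot d-a\cdot s+a\cdot t$.

*Step 2: the sealed entries of $z$ also lie in $S$.* The matrix $C$ maps $\bigoplus S_i\otimes K^{a_i}$ into $\bigoplus T_i\otimes K^{a_i}$. A vector of the former space lies in $\Gamma_C(S,T)$ if its image vanishes at the sealed ports. This requirement amounts to at most $(a-p)\cdot t$ linear conditions. Such vectors therefore form a subspace of $\Gamma_C(S,T)$ of dimension at least

$$a\cdot s-(a-p)\cdot t=a\cdot d+p\cdot t-\kappa=\dim\Gamma_C(S,T).$$

So this subspace is all of $\Gamma_C(S,T)$. Consequently $\operatorname{span}z=\operatorname{span}z^\circ\in\Sigma$ for every $(z,Y)\in\mathcal I'$.

*Step 3: the kernel persists for general flows.* Let

$$\mathcal I=\{(S,z,Z):\ S\in\Sigma,\ \operatorname{span}z=S,\ Z\in\mathcal Z,\ M(Z)z=0\}.$$

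By Step 2, this set is nonempty. The pairs $(S,z)$ form an open subset of a vector bundle of rank $a\cdot s$ over $\Sigma$. By Lemma 6, $\mathcal I$ is a vector bundle of rank $\dim\mathcal Z-a\cdot t+\gamma$ over these pairs. Hence $\mathcal I$ is irreducible, and (4) gives

$$\dim\mathcal I=\dim\mathcal Z+\dim\Sigma+\gamma+a\cdot d-\kappa\ \ge\ \dim\mathcal Z+k.$$

Project $\mathcal I$ to $\mathcal Z$, and let $h$ be the codimension of the closure of the image. By the fiber dimension theorem, every nonempty fiber has dimension at least $k+h$. The fiber over $Z$ embeds in $\ker M(Z)$, because $z$ determines $S$.

For $(z,Y)\in\mathcal I'$, the fiber over $Z^0+Y$ is nonempty by Step 2. It has dimension at most $k$, since $Y\in\mathcal Y^\circ$. Therefore $h=0$, and $M(Z)$ has nullity at least $k$ on a dense subset of $\mathcal Z$. That subset meets the open set on which the rank is $r(a)$. Hence $r(a)\le r'$. ■

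**Theorem 1.** For a skew linear network over any field, SYMBOLIC-RANK is deterministic and uses $m\,n^{O(1)}\log U$ field operations. It returns an integer $f$ and a matrix $H(Y)$ of order $O(n^9)$, with entries affine in the indeterminates $Y$, such that

$$r(a)=2f+\operatorname{rank}H(Y).$$

For a general linear network, the rank is half the value obtained for its skew form.

**Proof.** Let $\hat C=M'(X)$ be the window after the loop. Let $v$ be its rank and $b=\lfloor a/2\rfloor$ its capacities. Define a flow for $a=2b+\delta$ by

$$Z^0_e=\begin{pmatrix}0&X_e\\X_{\bar e}^T&0\end{pmatrix}\oplus0,\qquad\text{so that}\qquad M(Z^0)=\begin{pmatrix}0&\hat C\\-\hat C^T&0\end{pmatrix}\oplus O_\delta .$$

By Lemma 1 and C1, every cut satisfies

$$\kappa_{M(Z^0)}(S,T)=\kappa_{\hat C}(S,T)+\kappa_{\hat C}(T^\perp,S^\perp)+c_\delta(S,T)\ \ge\ \min\{c_a(S,T),\ 2v+2\Delta\}.$$

By C2, $r(a)\le2v+2n^4+2n\le2v+\Delta$, so $r(a)+n^2<2v+2\Delta$. Together with Lemma 1(c), this verifies the hypothesis of Lemma 7. Thus $r(a)$ is the symbolic rank of $M(Z^0)+M(Y)$. By Lemma 4, this rank is $2f+\operatorname{rank}H(Y)$.

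By Lemma 3, each iteration ends with $O(n^8)$ open ports. By Lemma 4, every stored matrix then has order $O(n^9)$. By Lemmas 2 and 5, an iteration makes $O(n^5)$ pushes. Each push needs Gaussian elimination on matrices of polynomial size and one scan of the links. SEAL and REDUCE take $n^{O(1)}$ operations. There are $\lfloor\log U\rfloor$ iterations. ■

Over a finite field, Theorem 1 makes the problem with binary capacities equivalent to Edmonds' problem under deterministic polynomial time reductions. Over the rationals it counts field operations only, and we pass to a random prime to control the number of bits.

**Theorem 2.** For linear networks over a finite field or over $\mathbb Q$, there is a randomized algorithm that runs in time polynomial in the binary length of the input. Its output never exceeds $r(a)$, and equals $r(a)$ with probability at least $1/2$.

**Proof.** We may assume that the network is skew. Let $K$ be finite. Take an extension field whose size is at least four times the order of $H$, and substitute random elements of it for $Y$. The rank cannot increase. By Schwartz [1980], it is preserved with probability at least $3/4$.

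Let $K=\mathbb Q$. After clearing denominators, the entries of the $A_e$ are integers of absolute value at most $2^\beta$, with $\beta$ polynomial in the input length. Reduction modulo a prime cannot increase the symbolic rank.

Fix a nonzero coefficient of a nonzero minor of order $r=r(a)\le nU$. Its absolute value is at most $(2rm2^\beta)^r$. It therefore has at most $N=\lceil nU\log(2nUm2^\beta)\rceil$ prime divisors, and every other prime preserves the rank. Choose a random prime from an initial interval containing at least $8N$ primes. Such a prime needs only $O(\log N)$ bits. Now apply the finite field case. ■

## 5. Applications

Our main application concerns the irreducible representations $V_\lambda$ of a complex semisimple Lie algebra $\mathfrak g$. The use of Pfaffians for this purpose is close to Sam [2012], who relates orthogonal and symplectic tensor products to symmetric quivers. We give a direct argument that includes the spin representations.

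**Theorem 3.** Let $\mathfrak g$ be given by its Dynkin diagram, and let $\lambda,\mu,\nu$ be dominant integral weights given in binary. The problem of deciding whether $V_\nu$ occurs in $V_\lambda\otimes V_\mu$ is in RP. That is, a randomized polynomial time algorithm never accepts a negative instance, and accepts a positive instance with probability at least $1/2$.

**Proof.** Multiplicities multiply over the simple factors, so let $\mathfrak g$ be simple. Type $A$ can be decided in polynomial time (Mulmuley, Narayanan and Sohoni [2012]). So can every type of fixed rank, and hence every exceptional type (De Loera and McAllister [2006]). It remains to treat $B_l$, $C_l$ and $D_l$. After dualizing $V_\nu$, we ask whether a product $V_{\lambda_1}\otimes V_{\lambda_2}\otimes V_{\lambda_3}$ has a nonzero invariant linear functional.

*Step 1: a single test vector.* Let $v_1$ and $v_3$ be highest weight vectors in the first and third factors, and let $v_2$ be a lowest weight vector in the second. Let $g=\exp\big(\sum_\alpha x_\alpha E_\alpha\big)$, where the $E_\alpha$ are the negative root vectors. The vector $v_1\otimes v_2$ generates $V_{\lambda_1}\otimes V_{\lambda_2}$, and the vectors $gv_3$ span $V_{\lambda_3}$. So the answer is positive exactly when, for some $x$, some invariant functional is nonzero on $\xi=v_1\otimes v_2\otimes gv_3$.

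*Step 2: passage to an exterior algebra.* Let $V$ be the defining representation, with invariant form $\omega$. Take the usual isotropic weight vectors $e_1,\dots,e_l,f_1,\dots,f_l$, with $\omega(e_i,f_j)=\delta_{ij}$. For a subspace $F$, write $[F]$ for the wedge of a basis.

The vector $[F]\in\Lambda V$ is a highest weight vector for $F=\langle e_1,\dots,e_p\rangle$, and in type $D$ also for $F=\langle e_1,\dots,e_{l-1},f_l\rangle$. Every dominant weight is a nonnegative integer combination of their weights, plus at most one highest weight of a spin or half-spin representation. Thus each of $v_1$, $v_2$ and $gv_3$ can be realized as a tensor product of vectors $[F]$ and at most one spinor. Only $O(l)$ different subspaces $F$ occur, with multiplicities that we compute in binary. By complete reducibility, invariant functionals extend to the ambient tensor product.

If the number of spinors is odd, then zero is not a weight and the answer is negative. If there are two spinors, renumber the factors at the outset so that they belong to $v_1$ and $v_2$.

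Let $\mathbb S$ be the spin module, which in type $D$ is the sum of the two half-spin modules. It is self-dual. The algebra $\operatorname{End}\mathbb S$ is the Clifford algebra of $V$ in type $D$, and its even part in type $B$. The Clifford algebra is equivariantly isomorphic to $\Lambda V$, with $e_if_i\mapsto1+e_i\wedge f_i$ (Chevalley [1954]). Hence $\mathbb S\otimes\mathbb S$ embeds in $\Lambda V$.

Our two spinors have weights $(\frac12,\dots,\frac12,\pm\frac12)$ and $(-\frac12,\dots,-\frac12,\pm\frac12)$. Their tensor product is a matrix unit in the weight basis of $\mathbb S$. Up to a scalar and an exchange of the names $e_l$ and $f_l$, it is $\prod_{i\le l}e_if_i$ or $e_l\prod_{i<l}e_if_i$. Its image in $\Lambda V$ is

$$[F_0]\wedge\prod_{i\le h}(1+e_i\wedge f_i),\qquad (h,F_0)=(l,0)\ \text{ or }\ (l-1,\langle e_l\rangle).$$

If there are no spinors, put $h=0$ and $F_0=0$.

Number the tensor factors $c=0,\dots,k-1$, with the element just described as factor $0$. Identify $(\Lambda V)^{\otimes k}$ with $\Lambda(V\otimes\mathbb C^k)$, and let $\mathcal F$ be the direct sum of the subspaces $F_c$, each in its own copy of $V$. Then, up to a nonzero scalar,

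$$\xi=[\mathcal F]\wedge\prod_{i\le h}(1+e_i\wedge f_i),$$

where the $e_i$ and $f_i$ lie in copy $0$.

*Step 3: the invariant functionals.* By the first fundamental theorem (Weyl [1939]), the multilinear invariants of $O(V)$ and $Sp(V)$ are spanned by products of pairings $\omega$. Antisymmetrizing shows that the invariant alternating forms on $V\otimes\mathbb C^k$ are generated by the 2-forms $\theta=\omega\otimes Z$. Here $Z$ is skew-symmetric if $\omega$ is symmetric, and symmetric if $\omega$ is skew-symmetric. These generators commute. By polarization, the invariant forms are spanned by the forms $\exp\theta$.

In the orthogonal case, a $\mathfrak g$-invariant functional is the sum of an $O(V)$-invariant functional and one that transforms by the determinant. Functionals of the second kind correspond to $O(V)$-invariant functionals after we append one more factor $[V]$ to $\xi$. We therefore perform the test below twice, with and without that factor, and accept if either test succeeds.

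*Step 4: the network.* For $J\subseteq\{1,\dots,h\}$, let $\mathcal H_J=\langle e_i,f_i:i\in J\rangle$ in copy $0$, and let $\mathcal H$ be the largest of these spaces. Let $\eta$ be the 2-form $\sum_{i\le h}e_i^*\wedge f_i^*$ on $\mathcal F\oplus\mathcal H$, with kernel $\mathcal F$. Expanding $\xi$, and then expanding a Pfaffian according to the pairs matched by $\eta$, gives

$$\langle\exp\theta,\xi\rangle=\sum_J\operatorname{Pf}\big(\theta|_{\mathcal F\oplus\mathcal H_J}\big)=\operatorname{Pf}\big(\theta|_{\mathcal F\oplus\mathcal H}+\eta\big).$$

A Pfaffian of odd order is taken to be zero. By homogeneity, multiplying $\eta$ by a new indeterminate does not affect whether the last expression vanishes identically.

The resulting matrix belongs to a skew linear network. Each subspace $F$ among the factors $c\ge1$ is a node, whose capacity is its multiplicity. If there are spinors, $F_0\oplus\mathcal H$ is one more node, of capacity 1. Every pair of nodes, equal or not, is joined by an arc carrying their Gram matrix under $\omega$. A further loop at the extra node carries $\eta$. This network has $n=O(l^2)$, and we must test whether $r(a)=a\cdot d$ for some $x$.

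The determinant has degree at most $2(a\cdot d)\dim V$ in $x$. If it is not identically zero, then it remains nonzero with probability at least $9/10$ when the $x_\alpha$ are random integers of polynomial length. Theorem 2 completes the test, and a constant number of repetitions gives the stated probability. ■

Our second application is the problem studied by Chindris and Kline [2020]. Let $W$ be a representation of an acyclic quiver. Its *orbit semigroup* is the set of integer weights $\sigma$ for which some semi-invariant of weight $\sigma$ is nonzero at $W$.

**Corollary 1.** For rational representations of acyclic quivers and weights given in binary, membership in the orbit semigroup is in RP.

**Proof.** We may assume that $\sum_i\sigma_i\dim W_i=0$, since otherwise there is no nonzero semi-invariant of weight $\sigma$. By Derksen and Weyman [2000] and Domokos and Zubkov [2001], the semi-invariants of weight $\sigma$ are spanned by the functions $\det\sum_P W(P)\otimes Z_P$. Here $P$ ranges over the paths from a node $i$ with $\sigma_i>0$ to a node $j$ with $\sigma_j<0$, and $Z_P$ has size $|\sigma_j|\times\sigma_i$.

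For each pair of nodes it suffices to keep paths whose maps form a basis of the span of all path maps. Such paths can be found in polynomial time by processing the nodes in topological order. Now apply Theorem 2 with $a_i=|\sigma_i|$. ■

The fractional problem is a special case. The representation $W$ is $\sigma$-semistable when some positive multiple of $\sigma$ lies in its orbit semigroup. By Derksen and Makam [2017], it suffices to test the multiplier equal to the order of the above determinant, and that number has polynomial length.

## 6. Future Directions

Randomization cannot be removed from Theorem 2 without solving Edmonds' problem. The networks in Theorem 3 are very special, however, and a deterministic algorithm for them may exist. We also do not know whether the vanishing of a multiplicity in types $B$ and $C$ always has a short certificate.

The order $O(n^9)$ in Theorem 1 comes from crude counts of linear conditions in Lemmas 2 and 3. A substantially smaller bound would be needed for practical use.

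For ordinary flows and for $b$-matchings, the number of arithmetic operations can be made independent of $U$. We do not know whether this is possible for the exact rank of a linear network. Such an algorithm would at least need access to the parities of the capacities, since a generic skew-symmetric matrix is nonsingular only when its order is even.

## References

Ahuja, R.K., and J.B. Orlin. 1989. A Fast and Simple Algorithm for the Maximum Flow Problem. *Oper. Res. 37*, 748–759.

Anstee, R.P. 1987. A Polynomial Algorithm for b-Matchings: An Alternative Approach. *Inform. Process. Lett. 24*, 153–157.

Bläser, M., G. Jindal, and A. Pandey. 2018. A Deterministic PTAS for the Commutative Rank of Matrix Spaces. *Theory of Computing 14*, Article 3.

Bürgisser, P., and C. Ikenmeyer. 2013. Deciding Positivity of Littlewood–Richardson Coefficients. *SIAM J. Discrete Math. 27*, 1639–1681.

Chevalley, C. 1954. *The Algebraic Theory of Spinors.* Columbia University Press, New York.

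Chindris, C., and D. Kline. 2020. Edmonds' Problem and the Membership Problem for Orbit Semigroups of Quiver Representations. arXiv:2008.13648.

Crawley-Boevey, W. 1996. On Homomorphisms from a Fixed Representation to a General Representation of a Quiver. *Trans. Amer. Math. Soc. 348*, 1909–1919.

De Loera, J.A., and T.B. McAllister. 2006. On the Computation of Clebsch–Gordan Coefficients and the Dilation Effect. *Experiment. Math. 15*, 7–19.

Derksen, H., and V. Makam. 2017. Polynomial Degree Bounds for Matrix Semi-Invariants. *Adv. Math. 310*, 44–63.

Derksen, H., and J. Weyman. 2000. Semi-Invariants of Quivers and Saturation for Littlewood–Richardson Coefficients. *J. Amer. Math. Soc. 13*, 467–479.

Domokos, M., and A.N. Zubkov. 2001. Semi-Invariants of Quivers as Determinants. *Transform. Groups 6*, 9–24.

Edmonds, J. 1967. Systems of Distinct Representatives and Linear Algebra. *J. Res. Nat. Bur. Standards 71B*, 241–245.

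Edmonds, J., and R.M. Karp. 1972. Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems. *J. ACM 19*, 248–264.

Gabow, H.N. 1985. Scaling Algorithms for Network Problems. *J. Comput. System Sci. 31*, 148–168.

Garg, A., L. Gurvits, R. Oliveira, and A. Wigderson. 2016. A Deterministic Polynomial Time Algorithm for Non-Commutative Rational Identity Testing. *Proc. 57th IEEE FOCS*, 109–117.

Ivanyos, G., M. Karpinski, Y. Qiao, and M. Santha. 2015. Generalized Wong Sequences and Their Applications to Edmonds' Problems. *J. Comput. System Sci. 81*, 1373–1386.

Ivanyos, G., Y. Qiao, and K.V. Subrahmanyam. 2018. Constructive Non-Commutative Rank Computation Is in Deterministic Polynomial Time. *Comput. Complexity 27*, 561–593.

Iwamasa, Y., T. Oki, and T. Soma. 2024. Algorithmic Aspects of Semistability of Quiver Representations. arXiv:2407.06493.

Kapovich, M., and J.J. Millson. 2006. Structure of the Tensor Product Semigroup. *Asian J. Math. 10*, 493–540.

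Knutson, A., and T. Tao. 1999. The Honeycomb Model of $GL_n(\mathbb C)$ Tensor Products I: Proof of the Saturation Conjecture. *J. Amer. Math. Soc. 12*, 1055–1090.

Lovász, L. 1979. On Determinants, Matchings, and Random Algorithms. *Fundamentals of Computation Theory*, 565–574.

Mulmuley, K.D., H. Narayanan, and M. Sohoni. 2012. Geometric Complexity Theory III: On Deciding Nonvanishing of a Littlewood–Richardson Coefficient. *J. Algebraic Combin. 36*, 103–110.

Nagamochi, H., and T. Ibaraki. 1992. A Linear-Time Algorithm for Finding a Sparse k-Connected Spanning Subgraph of a k-Connected Graph. *Algorithmica 7*, 583–596.

Sam, S.V. 2012. Symmetric Quivers, Invariant Theory, and Saturation Theorems for the Classical Groups. *Adv. Math. 229*, 1104–1135.

Schofield, A. 1992. General Representations of Quivers. *Proc. London Math. Soc. 65*, 46–64.

Schwartz, J.T. 1980. Fast Probabilistic Algorithms for Verification of Polynomial Identities. *J. ACM 27*, 701–717.

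Weyl, H. 1939. *The Classical Groups.* Princeton University Press, Princeton, New Jersey.
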